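# Runtime Verification for LTL in Partially Observed Recursive Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza and Fischer gave LTL monitors with a confidence score for fully observed finite Markov chains, and left partial observation and infinite state spaces open. We treat both at once, for unknown probabilistic pushdown automata of which only the atomic propositions are visible. We give a monitor with a fixed number of counters whose verdict is almost surely correct from some point on, without any knowledge of the system. Given an upper bound on the size of the automaton and a lower bound on its rule probabilities, the monitor also outputs a *calibrated* confidence: the probability that it ever gives a wrong verdict with confidence at least $c$ is at most $1/c$. We then determine on which runs confidence is attainable. If the two bounds are generous enough, almost every run either makes our confidence grow polynomially or keeps the confidence of every calibrated monitor bounded. The second case requires a procedure that returns almost surely but has infinite expected running time. It is absent from all systems exactly when the property is a Boolean combination of safety properties. If the control state and the top of the stack are visible, our monitor does not need the size bound.

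## 1 Introduction

A runtime monitor reads an execution step by step and reports whether it satisfies a specification. The LTL monitors of Bauer, Leucker and Schallhart [2] commit to an answer only when every continuation of the prefix agrees with it. For a property such as $\mathbf{GF}\,\mathit{idle}$ they never commit.

Esparza and Fischer [6] showed that more is possible when the system is an unknown finite Markov chain with visible states and a known lower bound on its transition probabilities. Their monitor guesses the bottom strongly connected component in which the run will end, and scores the guess by a likelihood ratio. They close with two directions for future work: partial information about states, and infinite chains such as probabilistic one-counter and pushdown systems.

Recursion changes the problem. A run need not repeat any configuration, so there may be no component to detect. A lower bound on probabilities also no longer keeps different answers apart. Consider a program that idles for a step, calls a procedure, and starts over. The procedure calls itself twice with probability $x$ and otherwise returns. For $x=1/2$ the program idles infinitely often almost surely, and for $x>1/2$ it almost surely does not. No finite observation reliably separates $x=1/2$ from all larger values. So we have to find out which runs can be monitored with confidence, and then build a monitor for all of them.

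**Our setting.** The system is a probabilistic pushdown automaton (pPDA), the standard model of recursive probabilistic programs [9, 10]. Finite Markov chains and probabilistic one-counter automata are special cases. The monitor sees the atomic propositions along one run. It sees no control states, stack contents, calls or returns. The property is given by a deterministic parity automaton.

**Verdict.** For each priority $i$, the monitor keeps a *record*: the largest number of occurrences of $i$ seen so far without a larger priority in between. Our main technical result (Theorem 1) says that a recursive program displays its limit behaviour early:

> Let $\mathrm{top}$ be the largest priority that the run visits infinitely often. The probability that the record of $\mathrm{top}$ at time $t$ is below $r$ is at most $Kr^2/t^\alpha$. The constants $K$ and $\alpha>0$ depend only on the sizes of the pPDA and the parity automaton, and on a lower bound for the rule probabilities.

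The point is the uniformity. For $x$ slightly above $1/2$, the call that never returns may come arbitrarily late, but long calls that do return imitate it beforehand. The monitor bases its verdict on the largest priority whose record is at least $\log_2t$. On every pPDA, this verdict is almost surely correct from some point on (Theorem 2).

**Confidence.** Given bounds on the size and the rule probabilities, the monitor compares the elapsed time with the records that speak against its verdict. The resulting confidence is calibrated at all times simultaneously (Theorem 3). Neither bound can be dropped under partial observation.

We divide runs into *clear* and *contested* ones by a structural criterion. On almost every clear run our confidence grows polynomially (Theorem 4). On almost every contested run, every monitor that is calibrated for generous enough bounds has bounded confidence (Theorem 5). This holds whatever memory or computing power the monitor has. It follows that confidence is attainable on all recursive programs exactly for the Boolean combinations of safety properties (Theorem 6). For every property, it is attainable on programs whose returning calls have finite expected duration (Corollary 2).

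With the information available in [6], namely visible states and a bound on probabilities, our monitor works without a size bound (Theorem 7). Our constants are far too large for practical use. Under partial observation, an exponentially small growth exponent is unavoidable (Proposition 1).

**Related work.** For finite chains with visible states, Daca et al. [5] detect bottom components with a guaranteed error probability, and Esparza et al. [8] use this idea to enforce properties by restarting. Esparza and Grande [7] handle restarts for partially observed finite chains using counters, without a confidence. Corollary 1 extends the existence of their strategies to pPDA. Gondi et al. [11] and Sistla et al. [17] study the accuracy of monitors designed for a given stochastic model. Guarantees valid at all times have recently been developed for monitoring robust stochastic models [13] and for data-driven verification of MDPs [12]. We know of no earlier calibrated liveness monitor for unknown recursive systems.

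The closest technical work is the analysis of termination times by Brázdil et al. [4]. We use their conditioning on return states and one of their examples. Their polynomial tail bounds involve a threshold or a constant that depends on the system, which a monitor cannot know. We therefore prove the variants we need (Lemmas 3 and 5). Lemma 3 uses a Perron–Frobenius argument in the style of Stewart, Etessami and Yannakakis [19]. Marking positions at random is the "ghost field" device of percolation theory [1]. The counters behind our records come from the theory of infinite games [15, 3].

## 2 Preliminaries and setting of the paper

**Probabilistic pushdown automata.** A pPDA has a finite set $Q$ of control states and a finite stack alphabet $\Gamma$. Its *size* is $|Q|+|\Gamma|$. A *head* is a pair $qX\in Q\times\Gamma$. Each head has a probability distribution over rules $qX\to q'\gamma$, where $\gamma\in\Gamma^*$ has length at most two. A rule changes the control state to $q'$ and replaces the top symbol $X$ by $\gamma$. Each head carries a *letter*, its set of atomic propositions.

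Runs start from a given head with a stack of height one. We assume that the stack never becomes empty; a terminating program is padded with a loop. We write $h(t)$ for the stack height at position $t=0,1,\dots$ of a run. The class $\mathcal C(N,p_{\min})$ consists of the pPDA of size at most $N$ whose nonzero rule probabilities are at least $p_{\min}$.

**Parity automata.** Every LTL formula can be translated into a deterministic parity automaton [16]. Its states have *priorities*, and it accepts a word if the largest priority visited infinitely often is even. Our results hold for every such automaton.

**Monitors.** A *monitor* is any function that maps finite sequences of letters to a verdict (true or false) and a nonnegative confidence. A verdict is *wrong* on a run if it differs from the truth value of the property on that run.

**Definition 1.** A monitor is *calibrated* for a class of systems if, for every system in the class and every $c>0$,
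$$\Pr(\text{at some time the verdict is wrong and the confidence is at least }c)\le 1/c .$$

A user of a calibrated monitor can stop when the confidence reaches $100$, and errs with probability at most $1\%$.

**Setting of the paper.** We fix a parity automaton $\mathcal A$ and a system $\Delta\in\mathcal C(N,p_{\min})$. Their *product* $\mathcal P$ is the pPDA that also keeps the state of $\mathcal A$ in its control, updating it with the current letter at each step. It has size at most $n=N|\mathcal A|$. Its heads inherit letters from $\Delta$ and priorities from $\mathcal A$. After $t$ letters the monitor knows the priorities of positions $0,\dots,t$. We write $\mathrm{top}$ for the largest priority occurring infinitely often. All notions below refer to $\mathcal P$.

**Frames.** The *frame* of position $t$ is the interval $[t,t')$, where $t'$ is the first later position with $h(t')<h(t)$, or $\infty$ if there is none. If $t'$ is finite, the frame *returns* in the control state of position $t'$. A frame that starts at a stopping time with head $H$ has a law $\Pr_H$ that does not depend on the past. Let $[H,e]$ be the probability that it returns in state $e$.

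A frame consists of its first position followed by at most two frames, its *children*. A popping rule gives no child, and a rule $qX\to q'Y$ gives one. A rule $qX\to q'YZ$ gives a first child with head $q'Y$ and, if that child returns in $q''$, a second child with head $q''Z$. Thus the positions of a frame form a tree, which the run traverses depth first. The whole run is the frame of position $0$.

**The call graph.** Let $M[H,H']$ be the expected number of children with head $H'$ of a frame with head $H$. The *call graph* has an edge from $H$ to $H'$ if this number is positive. The heads that can occur in a frame of $H$ are those reachable from $H$, including $H$ itself. A *component* is a strongly connected component.

**Definition 2.** The *level* of a head or component is the largest priority reachable from it. A component $S$ is *heavy* if the restriction $M_S$ of $M$ to $S$ has spectral radius at least $1$, and *light* otherwise. A head or component is *recurrent* on a run if it is visited infinitely often.

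For $H\in S$, the expected number of visits to $S$ in a frame of $H$ is $\sum_k(M_S^k\mathbf 1)_H$. It is finite exactly when $S$ is light.

**Types.** A *type* is a pair $(H,e)$ with $[H,e]>0$. Following [4], we define a branching process on types. A rule $qX\to q'YZ$ of probability $x$ gives the type $(qX,e)$ the children $(q'Y,q'')$ and $(q''Z,e)$ with probability
$$x\,[q'Y,q'']\,[q''Z,e]\,/\,[qX,e].$$
A rule $qX\to q'Y$ gives it the child $(q'Y,e)$ with probability $x[q'Y,e]/[qX,e]$. A rule that pops $X$ and enters $e$ gives it no child, with probability $x/[qX,e]$.

Over a finite tree these probabilities telescope. So the process started in $(H,e)$ generates a frame of $H$ conditioned on returning in $e$, and its tree is almost surely finite. The *type graph* leads from each type to its possible children. For a component $T$ of this graph, $L_T$ is the matrix of expected numbers of children within $T$.

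We use the Perron–Frobenius theorem and the following standard fact about branching processes with at most two children.

**(B)** If $L_T$ has spectral radius $\rho>1$, then a tree with root type in $T$ has infinitely many nodes in $T$ with positive probability.

Indeed, take $v>0$ with $L_Tv=\rho v$ and $\max v=1$, and take $s\in(0,1]$ with $s\rho v-s^2\mathbf 1\ge sv$. By induction and inclusion–exclusion, each generation below a root of type $\tau$ meets $T$ with probability at least $sv_\tau$. In particular, every $L_T$ of the process above has spectral radius at most $1$.

**Constants.** There are at most $n^2$ heads and at most $m=n^3$ types. Put
$$\ell=n^22^m,\qquad \beta=p_{\min}^{\ell},\qquad B=\ell/\beta,\qquad D=3m\beta^{-2m},\qquad \alpha=2^{-m}.$$
Each type has a tree in which no branch repeats a type, and this tree has fewer than $2^m$ nodes. Hence $[H,e]\ge p_{\min}^{2^m}$ for each type, and every rule of the branching process has probability at least $\beta$. Likewise, each edge of the call graph can be realized in at most $2^m$ steps. This gives:

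**(R)** If $H'$ is reachable from $H$, then with probability at least $\beta$ a frame of $H$ contains $H'$ among its first $\ell$ positions.

**Example 1 (running example).** The program of the introduction has one control state and the rules $I\to XI$ (probability $1$), $X\to XX$ (probability $x$) and $X\to\epsilon$ (probability $1-x$). Only $I$ satisfies $\mathit{idle}$. The automaton for $\mathbf{GF}\,\mathit{idle}$ has priority $2$ after an idle letter and $1$ otherwise. The head $X$ with priority $1$ forms a component of level $1$. Its frame returns with probability $\min(1,(1-x)/x)$, so it has $\min(2x,1)$ children on average. The component is heavy exactly when $x\ge1/2$.

## 3 Computing the verdict

Section 3.1 shows that the truth value of a run is decided by a heavy component. Section 3.2 bounds how late such a component can be visited and how rarely it produces a large frame. Section 3.3 combines the bounds and defines the verdict.

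### 3.1 Recurrent components

**Lemma 1.** Let $U$ and $V$ be sets of heads such that every head of $U$ can reach $V$. The following hold in the run, and also within a single frame.

(a) Let $\sigma$ be a stopping time that, when finite, is a visit to $V$. Let $W$ count the visits to $U$ before $\sigma$, and let $Z$ count the visits to $V$ up to and including $\sigma$. Then $\mathbb EW\le B\,\mathbb EZ$.

(b) Start counting at any stopping time. The probability that there is a $(j\ell+1)$-th visit to $U$, preceded by fewer than $r$ visits to $V$, is at most $\Pr(\mathrm{Bin}(j,\beta)<r)$.

*Proof.* Call a visit to $U$ *successful* if its frame meets $V$ within its first $\ell$ positions. By (R), this has conditional probability at least $\beta$ given the past.

For (a), charge each successful visit before $\sigma$ to the first visit to $V$ at or after it. That visit is not later than $\sigma$, and it is charged at most $\ell$ times. So $\beta\,\mathbb EW\le\ell\,\mathbb EZ$.

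For (b), test the visits to $U$ numbered $1,\ell+1,\dots,(j-1)\ell+1$, counting a missing visit as a success. The tests use disjoint windows, each ending before the next tested visit. The last window ends before the $(j\ell+1)$-th visit. So the number of successes dominates $\mathrm{Bin}(j,\beta)$. ∎

**Lemma 2.** Almost surely:

(a) every head reachable from a recurrent head is recurrent, so recurrent heads have level at most $\mathrm{top}$;

(b) some recurrent heavy component has level $\mathrm{top}$.

*Proof.* Part (a) is Lemma 1(b) with $r=1$ and $j\to\infty$, applied from every position.

For (b), an infinite frame has exactly one infinite child. So the positions with infinite frames form a branch of the tree. Their heads follow the call graph and eventually stay in one component $S$, which is recurrent. An infinite frame is a suffix of the run, so the level of $S$ is at least $\mathrm{top}$, and equality follows from (a). Almost surely, no frame starting in a light component visits that component infinitely often. Hence $S$ is heavy. ∎

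### 3.2 Long frames and late visits

**Lemma 3.** Mark each position independently with probability $\mu$. For every head $H$,
$$\Pr\nolimits_H(\text{the frame is finite and contains a mark})\le D^2\mu^\alpha .$$

*Proof.* Let $u_\tau$ be the probability that a tree of type $\tau$ contains a mark. It suffices to bound these numbers. Fix a component $T$ of the type graph. Let $\eta\ge\mu$ bound $u_\tau$ for all types outside $T$ that are reachable from $T$. We claim that $\bar u=\max_{\tau\in T}u_\tau$ is at most $D\sqrt\eta$. We may assume $\eta\le1$.

Suppose first that no rule of $T$ has two children in $T$. Then the nodes in $T$ form an almost surely finite path. From every type, the path ends within $m$ steps with probability at least $\beta^m$, so its expected length is at most $m\beta^{-m}$. Each of its nodes, together with the subtrees of its children outside $T$, contains a mark with probability at most $3\eta$. So $\bar u\le3\eta m\beta^{-m}\le D\sqrt\eta$.

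Otherwise, some $\tau_0\in T$ has a rule with children $\tau_1,\tau_2\in T$. By inclusion–exclusion,
$$u_\tau\le3\eta+(L_Tu)_\tau\qquad(\tau\in T),$$
and for $\tau=\tau_0$ we may subtract $\beta u_{\tau_1}u_{\tau_2}$ on the right. Let $w>0$ be a left Perron vector of $L_T$ with largest entry $1$. The spectral radius is at most $1$, so summing the inequalities with weights $w_\tau$ gives
$$\beta\,w_{\tau_0}u_{\tau_1}u_{\tau_2}\le3m\eta .$$
For each edge from $\tau$ to $\tau'$ in $T$ we have $w_{\tau'}\ge\beta w_\tau$ and $u_\tau\ge\beta u_{\tau'}$. Hence $w_{\tau_0}\ge\beta^m$ and $u_{\tau_1},u_{\tau_2}\ge\beta^m\bar u$. Therefore $\beta^{3m+1}\bar u^2\le3m\eta$, which proves the claim.

Apply the claim to the components from the bottom up, starting with $\eta=\mu$. After $k$ rounds the bound is at most $D^2\mu^{2^{-k}}$, and $m$ rounds suffice. ∎

**Lemma 4.** Let $S$ be a set of heads, and let $\sigma$ be a stopping time of the run that, when finite, is a visit to $S$. Let $Z$ count the visits to $S$ up to and including $\sigma$. For every integer $t\ge1$,
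$$\Pr(t\le\sigma<\infty)\le4BD^2(\mathbb EZ+1)\,t^{-\alpha}.$$

*Proof.* Let $U$ be the set of heads that can reach $S$. Let $W$ count the visits to $U$ before $\sigma$. By Lemma 1(a), $\mathbb EW\le B\,\mathbb EZ$.

Parse the run from left to right. If the current head is in $U$, take a single step. Otherwise take its entire frame as a *block*. Blocks contain no head of $U$. A finite block lowers the stack by one, and a single step raises it by at most one. Since the stack is never empty, at most $W+1$ blocks start before $\sigma$. If $\sigma$ is finite, then all of them are finite.

Mark positions with probability $\mu=1/t$. Blocks start at stopping times, so Lemma 3 gives
$$\Pr(\sigma<\infty\text{ and a position before }\sigma\text{ is marked})\le\mu\,\mathbb EW+D^2\mu^\alpha(\mathbb EW+1).$$
The left side is at least $\tfrac12\Pr(t\le\sigma<\infty)$, because $1-(1-1/t)^t\ge\tfrac12$. The right side is at most $2BD^2(\mathbb EZ+1)t^{-\alpha}$. ∎

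The next lemma is a lower bound. It does not degrade when the probability of an infinite frame tends to zero.

**Lemma 5.** Let $S$ be heavy, $H\in S$ and $k\ge1$. With probability at least $\beta/(8k)$, a frame of $H$ contains at least $k$ visits to $S$.

*Proof.* Mark each visit to $S$ independently with probability $\mu$. For $H\in S$, let $u_H$ be the probability that a frame of $H$ contains a mark. Put $\bar u=\max_Hu_H$, so that $\bar u\ge\mu$.

Let $F_j$ be the event that the $j$-th child exists and contains a mark. A child with head outside $S$ contains no mark, so $\Pr(F_1)+\Pr(F_2)=(M_Su)_H$. Conditioning on the first child gives $\Pr(F_1\cap F_2)\le\bar u^2$. With $f=\Pr(F_1\cup F_2)\le\bar u$ we obtain
$$u_H=f+\mu(1-f)\ge(M_Su)_H-\bar u^2+\mu(1-\bar u).$$
Sum these inequalities, weighted by a positive left Perron vector of $M_S$. Its eigenvalue is at least $1$, so $\mu(1-\bar u)\le\bar u^2$. Since $\mu\le\bar u$, it follows that $\mu\le2\bar u^2$.

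Take $\mu=1/(8k^2)$. Some head $H^*\in S$ then has $u_{H^*}\ge1/(4k)$. The probability of seeing a mark among fewer than $k$ visits is at most $k\mu=1/(8k)$. So a frame of $H^*$ has at least $k$ visits with probability at least $1/(8k)$. By (R), a frame of $H$ contains a frame of $H^*$ with probability at least $\beta$. ∎

### 3.3 The verdict

**Definition 3.** The *score* of priority $i$ at time $t$ is the number of positions $s\le t$ of priority $i$ such that no position in $[s,t]$ has a larger priority. The *record* $\mathrm{rec}_i(t)$ is the largest score of $i$ at times up to $t$.

Put $\kappa=2\ell\lceil4096\,\ell/\beta^3\rceil$ and $K=72\,n^2BD^2\kappa^2/\beta$. These depend only on $n$ and $p_{\min}$.

**Theorem 1.** Let $r,t\ge1$ be integers. The probability that some recurrent heavy component has a level $i$ with $\mathrm{rec}_i(t)<r$ is at most $Kr^2t^{-\alpha}$. In particular,
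$$\Pr(\mathrm{rec}_{\mathrm{top}}(t)<r)\le Kr^2t^{-\alpha}.$$

*Proof.* Fix a heavy component $S$ of level $i$. Let $\vartheta$ be the first time at which the score of $i$ is $r$. Let $Y$ count the visits to $S$ before $\vartheta$. We first bound $\mathbb EY$.

Put $j=\lceil4096\,\ell/\beta^3\rceil r$ and $k=j\ell+1$, so that $k\le2j\ell=\kappa r$. A *trial* starts at a visit to $S$. It ends when the frame of that visit ends or when the trial makes its $k$-th visit to $S$, whichever comes first. The next trial starts at the next visit to $S$. A trial *succeeds* if it contains $r$ positions of priority $i$. Its frame contains no larger priority, so a successful trial brings the score of $i$ to $r$.

By Lemma 5, a trial makes $k$ visits with probability at least $\beta/(8k)$. By Lemma 1(b) and the Chernoff bound, it makes $k$ visits and fails with probability at most
$$\Pr(\mathrm{Bin}(j,\beta)<r)\le e^{-\beta j/8}\le\frac{128}{\beta^2j^2}\le\frac{\beta}{16k}.$$
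So each trial succeeds with conditional probability at least $\beta/(16k)$. If $Y>yk$ for an integer $y\geq 0$, then the first $y$ trials have failed. Hence
$$\mathbb EY\le k\sum_{y\ge0}\Big(1-\frac{\beta}{16k}\Big)^y=\frac{16k^2}{\beta}.$$

Let $\sigma$ be the first visit to $S$ at or after $\vartheta$. There are at most $Y+1$ visits to $S$ up to and including $\sigma$. Suppose that $S$ is recurrent and $\mathrm{rec}_i(t)<r$. Then $\vartheta>t$, and $\vartheta$ is almost surely finite because $Y$ is. So $t\le\sigma<\infty$. By Lemma 4, this has probability at most
$$4BD^2(16k^2/\beta+2)\,t^{-\alpha}\le72BD^2\kappa^2\beta^{-1}r^2t^{-\alpha}.$$
Summing over the at most $n^2$ components proves the first statement. The second follows from Lemma 2(b). ∎

**Definition 4.** At time $t\ge1$, let $i$ be the largest priority with $\mathrm{rec}_i(t)\ge\log_2t$. The *verdict* is true if $i$ exists and is even, and false otherwise.

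The verdict uses neither $N$ nor $p_{\min}$.

**Theorem 2.** For every pPDA, almost surely the verdict is wrong only finitely often.

*Proof.* Apply Theorem 1 with $t=2^j$ and $r=\lceil2^{(j+1)\alpha/3}\rceil$. The bounds are summable over $j$. By the Borel–Cantelli lemma and the monotonicity of records, almost surely the level $i$ of each recurrent heavy component satisfies
$$\mathrm{rec}_i(t)\ge t^{\alpha/3}\quad\text{for all large }t.\tag{1}$$
This includes $i=\mathrm{top}$. Larger priorities occur finitely often and have bounded records. So Definition 4 eventually selects $\mathrm{top}$. ∎

**Corollary 1.** Run an unknown pPDA repeatedly, and abort the $j$-th attempt at the first time $t\ge j$ with verdict false. If the property has positive probability, then almost surely some attempt is never aborted, and that attempt satisfies the property.

*Proof.* By Theorem 2, the probability that attempt $j$, if started, is never aborted converges to the probability of the property. An attempt that is never aborted has verdict true from some point on, so it almost surely satisfies the property. ∎

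## 4 Computing the confidence score

Even priorities *oppose* the verdict false, and odd priorities oppose the verdict true.

**Definition 5.** Let $r(t)$ be one plus the largest record at time $t$ of a priority opposing the verdict, or $1$ if there is no such priority. The *confidence* is
$$\mathrm{conf}(t)=\frac{t^\alpha}{2K\,r(t)^4}.$$

**Theorem 3.** The monitor of Definitions 4 and 5 is calibrated for $\mathcal C(N,p_{\min})$.

*Proof.* Fix $c>0$. Let $t_r$ be the least positive integer with $t_r^\alpha\ge2Kcr^4$. Suppose that the verdict at time $t$ is wrong, that $\mathrm{conf}(t)\ge c$, and that $r(t)=r$. Then $t\ge t_r$, and $\mathrm{top}$ opposes the verdict. So $\mathrm{rec}_{\mathrm{top}}(t_r)<r$. By Theorem 1, this has probability at most $1/(2cr^2)$. The sum over $r\ge1$ is less than $1/c$. ∎

**Remark 1.** Both bounds are needed. Take the property $\mathbf Ga$ and a prefix of $t$ letters satisfying $a$. Without a size bound, this prefix may come from a deterministic chain that violates $a$ later. Without a probability bound, it may come from a two-state chain that leaves $a$ with tiny probability. In either case, a calibrated monitor cannot answer true with confidence above $1$.

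Calibration alone could be achieved by a monitor that is never confident. The rest of this section identifies the runs on which the confidence can grow.

**Definition 6.** A run is *contested* if it has a recurrent heavy component whose level differs in parity from $\mathrm{top}$. Otherwise it is *clear*.

**Example 2.** In the running example, almost all runs are clear for $x<1/2$, because the component of level $1$ is light. They are also clear for $x>1/2$, because then $\mathrm{top}=1$ and only this component is recurrent. For $x=1/2$, almost all runs are contested.

### 4.1 Clear runs

**Theorem 4.** On almost every clear run, $r(t)=O(\log^2t)$, and so $\mathrm{conf}(t)=\Omega(t^\alpha/\log^8t)$. The implied constants depend on the run. On almost every contested run, $\mathrm{conf}(t)\to0$.

*Proof.* The second statement follows from Theorem 2 and (1). For the first, we bound the scores of a priority $i$ whose parity differs from that of $\mathrm{top}$. If $i>\mathrm{top}$ they are bounded, so assume $i<\mathrm{top}$.

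Call a position *high* if its priority exceeds $i$. Let $U$ be the set of heads of level above $i$. Let $G$ be the set of heads of level $i$ that cannot reach a heavy component of level $i$. We attach three quantities to each position $s$, and show that each has an exponential tail, uniformly in $s$.

*(i) The number of visits to $U$ from $s$ until the next high position.* Apply Lemma 1(b) with $r=1$.

*(ii) The number of positions of level $i$ in the frame of $s$, if the head at $s$ is in $G$, and zero otherwise.* Every head of level $i$ reachable from $G$ is in $G$, and $M_G$ has spectral radius below $1$. So $v=\sum_kM_G^k\mathbf 1$ is finite and satisfies $M_Gv=v-\mathbf 1$.

Let $Z_k$ count the positions of level $i$ at depth less than $k$. For $z>1$ and $H\in G$, put $y^{(k)}_H=\mathbb E_H[z^{Z_k}]-1$. Expand the product of the contributions of the two children, conditioning on the first child for the cross term. This gives
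$$1+y^{(k+1)}_H\le z\big(1+(M_Gy^{(k)})_H+\|y^{(k)}\|_\infty^2\big).$$
Fix $0<\lambda<\|v\|_\infty^{-2}$. If $y^{(k)}\le\lambda v$, the right side is at most $z(1+\lambda v_H-\lambda+\lambda^2\|v\|_\infty^2)$. For $z$ close enough to $1$, this is at most $1+\lambda v_H$. Since $y^{(0)}=0$, induction gives $y^{(k)}\le\lambda v$ for all $k$. So the quantity has a finite exponential moment.

*(iii) The depth of the last high position in the frame of $s$, if the frame is finite and has one, and zero otherwise.* Let $g_k(H,e)$ be the probability that a frame of $H$ returns in $e$ and has its last high position at depth $k$.

For $k\ge1$, this position lies either in the last child, or in the first of two children while the second has no high position. In both cases it is the last high position of that child, at depth $k-1$. Hence $g_k=Ag_{k-1}$ for a matrix $A$ that does not depend on $k$. The sum $\sum_kg_k$ is finite, so $A^kg_0\to0$. On the invariant subspace generated by $g_0$, all eigenvalues of $A$ therefore have modulus below $1$. So $g_k$ decays exponentially.

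By the Borel–Cantelli lemma, almost surely all three quantities are $O(\log t)$, simultaneously for all $s\le t$.

Now take a clear run and a large time $t$ that is not high. Let $a-1$ be the last high position before $t$. The score of $i$ is the number of positions of priority $i$ in $[a,t]$. High positions recur, so for large $t$ all heads in this interval are recurrent. By Lemma 2(a) and clearness, those of level $i$ belong to $G$.

Parse $[a,t]$ from the left. Take a single step at a head of $U$, and take the whole frame as a block at any other head. By (i), there are $O(\log t)$ single steps. By (ii), each block contains $O(\log t)$ positions of priority $i$. It remains to show that there are $O(\log t)$ blocks.

At most one block extends beyond $t$. Let $t'$ be the position just after the last of the other blocks, and put $j=h(a)-h(t')$. The number of these blocks is at most $j$ plus the number of single steps.

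Suppose $j\ge2$. For each height strictly between $h(t')$ and $h(a)$, take the last position before $a$ with that height. The frames of these $j-1$ positions are nested, and all contain $a-1$. The outermost one ends by $t'$. It is therefore finite, and its last high position is $a-1$, at depth at least $j-2$. By (iii), $j=O(\log t)$.

Thus the score of $i$ is $O(\log^2t)$, and so is its record. Theorem 2 completes the proof. ∎

### 4.2 Contested runs

On a contested run, a recurrent component can be perturbed so that it eventually captures the run and reverses its truth value. Changing rule probabilities directly would also change return states, and with them the behaviour of the callers. We avoid this by choosing each return state in advance and hiding it on the stack.

**Theorem 5.** Let $\Delta\in\mathcal C(N,p_{\min})$, and take any monitor calibrated for $\mathcal C(n+n^2,\beta/2)$. For every $c>0$,
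$$\Pr(\text{the run is contested and the confidence ever reaches }c)\le(n^2+1)/c .$$
In particular, the confidence is bounded on almost every contested run.

*Proof.* Fix a heavy component $S$ of level $i$. Let $E_S$ be the event that $S$ is recurrent and $\mathrm{top}$ differs in parity from $i$. Assume $\Pr(E_S)>0$.

**Claim 1.** Frames with head in $S$ are almost surely finite.

Suppose that a frame of some $H\in S$ is infinite with positive probability. On $E_S$, the head $H$ is almost surely recurrent. Consider a frame of $H$, then the next frame of $H$ after it returns, and so on. Each is infinite with the same positive conditional probability, so almost surely one of them is. Then $\mathrm{top}\le i$, and Lemma 2(a) gives $\mathrm{top}=i$. This contradicts $\Pr(E_S)>0$.

**Claim 2.** The type graph has a component $T$, with heads in $S$, such that $L_T$ has spectral radius $1$ and a type of priority $i$ is reachable from $T$.

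By Claim 1, a frame with head in $S$ is a mixture of trees of the branching process. Its expected number of visits to $S$ is infinite. So some component $T$ of types with heads in $S$ has spectral radius at least $1$. By (B), the radius equals $1$.

Let $(H,e)\in T$, and suppose that no type of priority $i$ is reachable from it. Then frames of $H$ that return in $e$ contain no position of priority $i$, and their conditional expected number of visits to $S$ is infinite. But by Lemma 1(a), a frame of $H$ has on average at most $B$ visits to $S$ before its first position of priority $i$. This contradiction proves the claim.

**The perturbation.** Let $v>0$ satisfy $L_Tv=v$, and extend $v$ by zero outside $T$. The *weight* of a rule is the sum of $v$ over its children. The rules of a type $\tau\in T$ have average weight $v_\tau>0$. If each type in $T$ had rules of a single weight, then every node in $T$ would have a child in $T$, and the trees would be infinite. So some type in $T$ has two rules of different weights.

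Move probability $\delta\in(0,\beta/2]$ from the lighter rule to the heavier one. The new matrix $L'_T$ is irreducible and satisfies $L'_Tv\ge v$, strictly in one coordinate. Its spectral radius therefore exceeds $1$. By (B), perturbed trees with root type in $T$ are infinite with positive probability.

Choose $(H^*,e^*)\in T$. We define a pPDA $\mathcal P_\delta$ by adding to $\mathcal P$ the stack symbols $(X,e)$, which record a promised return state $e$.

- The head $q(X,e)$ stands for the type $(qX,e)$ and has the letter of $qX$. It follows the perturbed rules of that type. For example, the children $(q'Y,q'')$ and $(q''Z,e)$ correspond to the right-hand side $q'(Y,q'')(Z,e)$, and a childless rule pops and enters $e$.
- At the ordinary head $H^*$, the system draws $e$ with probability $[H^*,e]$. In the same step, it applies a perturbed rule of $(H^*,e)$. By Claim 1, these probabilities sum to one.
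- The other ordinary heads keep their rules. New heads that are not types are unreachable and are given a self-loop.

Then $\mathcal P_\delta\in\mathcal C(n+n^2,\beta/2)$. Erasing the promises maps its paths to paths of $\mathcal P$. So its control states still track $\mathcal A$ correctly.

**Claim 3.** Almost surely, a run of $\mathcal P_\delta$ that enters an infinite perturbed tree has $\mathrm{top}=i$.

The positions with infinite frames eventually stay in one component of the type graph. Within any component other than $T$, the branching is unperturbed and hence almost surely finite. So that component is $T$. By Claim 2 and Lemma 2(a) applied to $\mathcal P_\delta$, priority $i$ occurs infinitely often. No larger priority occurs in the tree, because all its heads are reachable from $S$.

**The coupling.** Call a frame of $\mathcal P$ *selected* if it has head $H^*$ and lies in no other such frame. We can generate each selected frame by drawing its return state and then its tree.

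Give $\mathcal P_\delta$ the same choices outside selected frames, and the same return states. Couple each pair of trees node by node in depth-first order, with probability at most $\delta$ of disagreement per node. After a disagreement, complete the two trees independently. The first $t$ letters of the two runs then agree with probability at least $1-\delta t$. Outside the trees, the runs make the same moves until a perturbed tree is infinite.

On $E_S$, the run of $\mathcal P$ almost surely has infinitely many selected frames. For each, the perturbed tree is infinite with the same positive conditional probability. So, almost surely on $E_S$, the run of $\mathcal P_\delta$ enters an infinite tree. By Claim 3, the two runs then have opposite truth values.

Let $F_{S,t}$ be the event that $E_S$ holds and that, within $t$ letters, the monitor gives the correct verdict on the run of $\mathcal P$ with confidence at least $c$. If the letters agree, the same output is wrong on the run of $\mathcal P_\delta$. Calibration gives $\Pr(F_{S,t})\le1/c+\delta t$.

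Let $\delta\to0$ and then $t\to\infty$, and sum over the at most $n^2$ choices of $S$. This bounds by $n^2/c$ the probability of a contested run with a correct verdict of confidence at least $c$. Wrong verdicts contribute at most $1/c$, because $\Delta$ itself belongs to the larger class. ∎

**Corollary 2.** Fix a pPDA $\Delta$ and a property.

(a) Let $N'$ be large enough and $p'>0$ small enough. Take our monitor for $\mathcal C(N',p')$ and any other monitor calibrated for this class. Almost surely, if the confidence of the other monitor is unbounded, then ours tends to infinity.

(b) Suppose that in $\Delta$ every frame that can occur has finite expected length when conditioned on returning. This includes all finite Markov chains. Then, for any valid bounds $N$ and $p_{\min}$, our confidence tends to infinity almost surely.

*Proof.* Whether a run is clear does not depend on the bounds, so (a) follows from Theorems 4 and 5. For (b), suppose that contested runs have positive probability. Claim 1 then gives a reachable head whose frame is almost surely finite. Its expected length is infinite, because its component is heavy. Frames of $\mathcal P$ have the same lengths as the corresponding frames of $\Delta$, so this contradicts the hypothesis. Now apply Theorem 4. ∎

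In case (b), stopping at confidence $1/\varepsilon$ yields a bit whose mean is within $\varepsilon$ of the probability of the property. Repeating this gives a statistical model checker for such programs that sees only atomic propositions.

### 4.3 Monitorable properties

An $\omega$-regular property is an *obligation* if it is a Boolean combination of safety properties [14]. Equivalently, it is recognized by a deterministic parity automaton whose priority is constant on each strongly connected component [18].

**Theorem 6.** If the property is an obligation, then for all $N$ and $p_{\min}$ there is a monitor calibrated for $\mathcal C(N,p_{\min})$ whose confidence tends to infinity almost surely on every system of the class.

Otherwise there are $N$ and a one-counter system on which every monitor calibrated for $\mathcal C(N,1/3)$ has almost surely bounded confidence. This holds even if the monitor sees entire configurations.

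*Proof.* For an obligation, use an automaton as above. The priority is eventually constant on every run. By Lemma 2(a), all recurrent heads have level $\mathrm{top}$, so almost every run is clear. Theorems 3 and 4 apply.

For the converse, suppose that at each reachable state of $\mathcal A$ all loops have largest priorities of the same parity. Then we could give each state the largest priority of its component without changing the language, and the property would be an obligation. So some state, reached by a word $w$, has loops $u$ and $v$ whose largest priorities differ in parity. Say that of $v$ is the larger.

Let $\Delta_x$ emit $w$ and then work in rounds with a counter. At counter value zero, it emits $v$ and increments. Otherwise it emits $u$, and then increments with probability $x$ and decrements with probability $1-x$.

For $x=1/2$, almost surely $v$ is emitted infinitely often. For $1/2<x\le2/3$, almost surely it is emitted finitely often, and the truth value is the opposite one. Probabilities of finite paths are continuous in $x$. Letting $x$ decrease to $1/2$, calibration for $\Delta_x$ shows that on $\Delta_{1/2}$ the correct verdict ever gets confidence $c$ with probability at most $1/c$. Calibration for $\Delta_{1/2}$ gives the same bound for the wrong verdict. Let $c\to\infty$. ∎

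## 5 Dropping the size bound

We return to the information available in [6]: the monitor knows $p_{\min}$, observes the system, and has no bound on its size. It is enough to observe the head and its letter.

Let $k(t)$ be the number of distinct heads of $\mathcal P$ at positions $0,\dots,t$. For $k\ge1$, put $\nu_k=\lceil6k/p_{\min}\rceil$. Let $K_k$ and $\alpha_k$ be the constants $K$ and $\alpha$ for $n=\nu_k$. We keep the verdict and define
$$\mathrm{conf}'(t)=\frac{t^{\alpha_k}}{6k^2\nu_k^{2k}K_k\,r(t)^4},\qquad k=k(t).$$

**Theorem 7.** This monitor is calibrated for the class of all pPDA with rule probabilities at least $p_{\min}$. Its confidence grows polynomially on almost every clear run.

*Proof.* Let $V$ be a set of at most $k$ heads containing the initial one, and let $b\in\{0,1\}$. Define $\mathcal P_{V,b}$ to follow $\mathcal P$ at heads in $V$, and to move from every other head to a looping sink state of priority $b$. Keep only the sink and the states and symbols that occur in $V$ or in its rules. Each head has at most $1/p_{\min}$ rules, so the size is at most $2k+3k/p_{\min}+1\le\nu_k$.

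Couple the two systems until they leave $V$. Suppose that the run of $\mathcal P$ stays in $V$ through time $t$, that its $\mathrm{top}$ has parity $b$, and that all records of parity $b$ are below $r$ at time $t$. The run of $\mathcal P_{V,b}$ either agrees with it forever or ends in the sink. In both cases its own $\mathrm{top}$ has parity $b$, and so has record below $r$ at time $t$. The proof of Theorem 1 applies to any pPDA with priorities on its heads. So this event has probability at most $K_kr^2t^{-\alpha_k}$.

List the heads of a path in order of first visit. Each new head consists of a state and a symbol that occur in earlier heads or in their rules. While at most $k$ heads have appeared, there are at most $\nu_k^2$ choices for it. So at most $\nu_k^{2k}$ sets $V$ can arise. Summing over $V$ and $b$ gives
$$\Pr\big(k(t)\le k,\text{ and all records of the parity of }\mathrm{top}\text{ are below }r\text{ at time }t\big)\le2\nu_k^{2k}K_kr^2t^{-\alpha_k}.$$

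These events shrink as $t$ grows. As in Theorem 3, a wrong verdict with confidence at least $c$, with $k(t)=k$ and $r(t)=r$, therefore ever occurs with probability at most $1/(3ck^2r^2)$. The sum over $k$ and $r$ is less than $1/c$.

Finally, $k(t)$ is eventually constant, and $r(t)=O(\log^2t)$ on almost every clear run by Theorem 4. ∎

## 6 Complexity

Suppose that $\mathcal A$ has $d$ priorities. The monitor stores the state of $\mathcal A$, the time, and a score and a record for each priority. This takes $O(\log|\mathcal A|+d\log t)$ bits and $O(d)$ counter operations per letter, however high the stack grows. The bounds $N$ and $p_{\min}$ enter only when the pair $(t,r(t))$ is converted into a confidence. The monitor of Section 5 also stores the set of heads seen so far.

The cost lies in the waiting time, since the growth exponent $\alpha$ is exponentially small. Under partial observation this cannot be avoided, even on the trace of a one-state chain. The proof uses the nested critical procedures of [4].

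**Proposition 1.** Let $N\ge6$ and $t\ge4$. Suppose that a monitor for $\mathbf Ga$, calibrated for $\mathcal C(N,1/2)$, answers true after $t$ letters satisfying $a$. Then its confidence is at most $2t^{\gamma}$, where $\gamma=2^{5-N}$.

*Proof.* Put $h=N-3$. Take one control state, the initial symbol $Z$, and the rules $Z\to X_h\bot$ and $\bot\to\bot$. For $1\le j\le h$, add the rules $X_j\to X_jX_j$ and $X_j\to X_{j-1}$, each with probability $1/2$, where $X_0$ is the empty word. All heads except $\bot$ satisfy $a$. The frame of $X_h$ is almost surely finite, so $\mathbf Ga$ fails almost surely.

Mark positions with probability $\mu=t^{-2}$, and let $u_j$ be the probability that a frame of $X_j$ contains a mark. Then $u_1\ge\mu$. For $j\ge2$ we have $u_j\ge\frac12(2u_j-u_j^2)+\frac12u_{j-1}$, that is, $u_j^2\ge u_{j-1}$. Hence $u_h\ge t^{-\gamma}$.

The frame of $X_h$ therefore has at least $t$ positions with probability at least $t^{-\gamma}-t\mu\ge t^{-\gamma}/2$. On this event the monitor wrongly answers true, and calibration gives the bound. ∎

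## 7 Conclusion

A few counters suffice to monitor any LTL property of an unknown, partially observed recursive program, with a verdict that is almost surely correct in the limit. With bounds on the size and the rule probabilities, the same counters yield a calibrated confidence. For generous enough bounds, this confidence diverges on almost every run on which that of any calibrated monitor is unbounded.

Several questions remain. Theorem 5 uses hidden state and enlarges the class of systems. We have not characterized the runs that admit confidence when the bounds are tight, or when entire configurations are visible. With visible configurations, one may also hope for exponential growth of the confidence away from critical parameters, as in the finite case [6]. Finally, our proofs rest on the nesting of frames. They do not cover probabilistic basic parallel processes, the remaining class named in [6].

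## References

1. Aizenman, M., Barsky, D.J.: Sharpness of the phase transition in percolation models. Commun. Math. Phys. 108(3) (1987)
2. Bauer, A., Leucker, M., Schallhart, C.: Runtime verification for LTL and TLTL. ACM Trans. Softw. Eng. Methodol. 20(4) (2011)
3. Bernet, J., Janin, D., Walukiewicz, I.: Permissive strategies: from parity games to safety games. RAIRO Theor. Inform. Appl. 36(3) (2002)
4. Brázdil, T., Kiefer, S., Kučera, A., Hutařová Vařeková, I.: Runtime analysis of probabilistic programs with unbounded recursion. J. Comput. Syst. Sci. 81(1) (2015). arXiv:1007.1710
5. Daca, P., Henzinger, T.A., Křetínský, J., Petrov, T.: Faster statistical model checking for unbounded temporal properties. ACM Trans. Comput. Log. 18(2) (2017)
6. Esparza, J., Fischer, V.: Runtime verification for LTL in stochastic systems. arXiv:2508.07963 (2025)
7. Esparza, J., Grande, V.P.: Black-box testing liveness properties of partially observable stochastic systems. In: ICALP (2023)
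8. Esparza, J., Kiefer, S., Křetínský, J., Weininger, M.: Enforcing ω-regular properties in Markov chains by restarting. In: CONCUR (2021)
9. Esparza, J., Kučera, A., Mayr, R.: Model checking probabilistic pushdown automata. Log. Methods Comput. Sci. 2(1) (2006)
10. Etessami, K., Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM 56(1) (2009)
11. Gondi, K., Patel, Y., Sistla, A.P.: Monitoring the full range of ω-regular properties of stochastic systems. In: VMCAI (2009)
12. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797 (2026)
13. Kurečka, M., Andriushchenko, R., Češka, M., Paoletti, N., Novotný, P.: Anytime-valid monitoring of robust stochastic models. arXiv:2610.26193 (2026)
14. Manna, Z., Pnueli, A.: A hierarchy of temporal properties. In: PODC (1990)
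15. McNaughton, R.: Playing infinite games in finite time. In: A Half-Century of Automata Theory. World Scientific (2000)
16. Piterman, N.: From nondeterministic Büchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. 3(3) (2007)
17. Sistla, A.P., Žefran, M., Feng, Y.: Monitorability of stochastic dynamical systems. In: CAV (2011)
18. Staiger, L., Wagner, K.: Automatentheoretische und automatenfreie Charakterisierungen topologischer Klassen regulärer Folgenmengen. Elektron. Informationsverarb. Kybernet. 10 (1974)
19. Stewart, A., Etessami, K., Yannakakis, M.: Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. J. ACM 62(4) (2015)
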